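# ON THE ADMISSIBLE STEPSIZES OF ACCELERATED FORWARD-BACKWARD ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated forward-backward algorithm of Villa, Salzo, Baldassarre and Verri depends on a stepsize $\lambda$ and a relaxation parameter $a$. Its convergence is known when $\lambda L\le 2-a$, where $L$ is the Lipschitz constant of the gradient. We study how far this condition can be weakened. If the stepsizes may vary, it cannot be weakened at all. For constant parameters and $1.9\le a\le2$, we prove that the convergence threshold for $\lambda L$ is $(2-a)+\frac12(2-a)^2$, up to an error of at most $\frac32(2-a)^3$. For every $a\in\,]\sqrt5-1,2]$ we construct convex problems in $\mathbb R^4$ on which the exact algorithm diverges exponentially, with stepsizes below the linear stability limit. In particular, when $a=2$, which is the momentum of the optimized gradient method, no positive value of $\lambda L$ is safe.

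**Key words.** convex optimization, accelerated forward-backward splitting, stepsize threshold, counterexamples, inexact proximity operator

**AMS subject classifications.** 90C25, 65K05, 49M27

## 1. Introduction.

This paper concerns the composite problem

$$\min_{x\in\mathcal H}\ F(x):=f(x)+g(x) \tag{P}$$

on a real Hilbert space $\mathcal H$, under the following assumptions:

H1) $g$ is a proper closed convex function;

H2) $f$ is convex and has an $L$-Lipschitz gradient;

H3) $F$ attains its minimum $F_*$.

Villa, Salzo, Baldassarre and Verri [14] derived a family of accelerated methods for (P) that tolerate errors in the proximal step. Fix a relaxation parameter $a>0$, stepsizes $\lambda_k>0$, a number $t_0\ge1$ and a point $x_0=y_0$. Their scheme [14, (5.4)] is

$$\left|\begin{aligned}
t_{k+1}&=\tfrac12\Big(1+\sqrt{1+4t_k^2\lambda_k/\lambda_{k+1}}\Big),\\
x_{k+1}&\approx_{\varepsilon_k}\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big),\\
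y_{k+1}&=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k)+(a-1)\frac{t_k}{t_{k+1}}(x_{k+1}-y_k).
\end{aligned}\right. \tag{1.1}$$

Here $z\approx_\varepsilon\operatorname{prox}_{\lambda g}(y)$ means $(y-z)/\lambda\in\partial_{\varepsilon^2/(2\lambda)}g(z)$, where $\partial_\delta$ is the $\delta$-subdifferential. We call the scheme *exact* if $\varepsilon_k\equiv0$. Suppose that $\inf_k\lambda_k>0$, that $\varepsilon_k=O(1/k^q)$, and that

$$\lambda_kL\le2-a. \tag{1.2}$$

Then [14, Theorem 4.4] gives

$$F(x_k)-F_*=\begin{cases}O(1/k^2)&\text{if }q>3/2,\\ O(\log k/k^2)&\text{if }q=3/2,\\ O(1/k^{2q-1})&\text{if }1/2<q<3/2.\end{cases} \tag{1.3}$$

The choice $a=1$ is FISTA [1]. Larger values are attractive because the leading term of the error bound is inversely proportional to $a\lambda$. However, (1.2) forces the stepsize to zero as $a\to2$.

The usual test cases suggest that this restriction is an artifact of the proof. For $a=2$ and $t_0=1$, the exact scheme converges with any constant stepsize when $f=0$ [3], and with $\lambda=1/L$ when $g=0$ [5, 6]. For $f(x)=Lx^2/2$ and $g=0$, the limiting form of (1.1) is

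$$y_{k+1}=\big(2-(1+a)\lambda L\big)y_k-(1-\lambda L)y_{k-1},$$

which is asymptotically stable exactly when $\lambda L<4/(2+a)$. This *linear stability limit* is at least $1$ for all $a\le2$. We show that (1.2) is nevertheless close to the truth.

**1.1. Main contributions.** Let $h_*(a)$ be the supremum of the values of $\lambda L$ for which the exact scheme, with constant stepsize, is minimizing on every problem (P).

Our first contribution is a family of counterexamples. For $\sqrt5-1<a\le2$ we prove

$$h_*(a)\le\frac{16(2-a)(a-1)}{a^4}<\frac4{2+a}$$

(Theorem 4.1). Beyond the first bound, the objective values grow exponentially on a problem in $\mathbb R^4$ with a unique solution and quadratic growth. Thus $h_*(2)=0$, and $h_*(a)/(2-a)\to1$ as $a\to2$. The examples superpose a fast oscillation, which gains energy but violates convexity, and a slow rotation, which restores convexity at a small loss of energy.

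Second, we find the leading term of the room left by (1.2). For $1.9\le a\le2$,

$$\Big|h_*(a)-(2-a)-\tfrac12(2-a)^2\Big|\le\tfrac32(2-a)^3 \tag{1.4}$$

(Theorem 5.5). The upper estimate uses a finer example, whose dimension depends on $a$. The lower estimate comes from a convergence theorem that retains all the rates (1.3), with inexact proximal points, in a region outside (1.2). For instance, $0.1035\le h_*(1.9)\le0.1065$, whereas (1.2) gives $0.1$ and the linear stability limit exceeds $1.02$. For $a<1.9$ we obtain only the coarser bounds of Corollary 4.2.

Finally, an elementary argument shows that (1.2) is exactly sharp for every $a\in\,]0,2[$ when the stepsizes may vary, as they may in [14] (Proposition 2.1).

**1.2. Related Work.** With $a=2$, scheme (1.1) reduces to Güler's second proximal point method [3] if $f=0$. If $g=0$, it is the optimized gradient method of Kim and Fessler [5, 6], without its special last step. The composite extensions of that method, POGM [12] and OptISTA [4], change the proximal step and are not of the form (1.1). The range $a\le1$ has recently been used by Salzo [11] to handle stochastic gradients. For $1<a<2$ we know of no general guarantee better than (1.2). For $a\le2$ we know of no earlier constant-stepsize counterexample below the linear stability limit.

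Several of our tools are borrowed. Cycles were used to disprove convergence of the heavy-ball method by Lessard, Recht and Packard [7]. Goujaud, Taylor and Dieuleveut [2] developed this approach using rotations by roots of unity and their orthogonal sums. Pokutta and Stellato [9] use related cycle comparisons for Nesterov's method on strongly convex problems. We recover functions from an orbit by Rockafellar's construction [10] and the smoothing used in convex interpolation [13]. Comparing nonconsecutive iterates with geometric weights, as in Section 5, is in the spirit of the Zames–Falb multipliers of [7]. The new ingredients are the slow-rotation criterion of Proposition 3.3 and the estimates that match it.

**1.3. Outline of the paper.** Section 2 treats variable stepsizes and defines the threshold. Section 3 shows how to build cycles and how to turn them into divergent runs. Section 4 gives the counterexamples. Section 5 proves convergence beyond (1.2) and deduces (1.4).

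## 2. The stepsize threshold.

For a run of (1.1), set

$$r_k=y_k-x_{k+1},\qquad v_k=y_k-x_k,\qquad \nu_k=x_k+t_kv_k .$$

The last line of (1.1) gives

$$t_{k+1}v_{k+1}=(t_k-1)v_k-(at_k-1)r_k,\qquad \nu_{k+1}=\nu_k-at_kr_k. \tag{2.1}$$

**2.1. Variable stepsizes.** Allowing any one value beyond (1.2) destroys convergence.

PROPOSITION 2.1. *Let $0<a<2$, $\bar\lambda>(2-a)/L$, $\mathcal H=\mathbb R$, $f(x)=Lx^2/2$, $g=0$ and $x_0\ne0$. For every sufficiently small $\underline\lambda>0$ there are stepsizes $\lambda_k\in\{\underline\lambda,\bar\lambda\}$ for which the exact scheme satisfies $\sup_kF(x_k)=+\infty$.*

*Proof.* We may take $L=1$. Put $\tau_k=\sqrt{a\lambda_k}$ and $T_{k+1}=\tau_kt_k$. For $k\ge1$ we have $T_{k+1}^2-\tau_kT_{k+1}=T_k^2$, so $\tau_k/2\le T_{k+1}-T_k\le\tau_k$. Hence $T_k\to\infty$ and $q_k:=T_k/T_{k+1}\to1$, uniformly over the choices of stepsizes.

Let $p_k=(\nu_k-x_k)/T_k$. The vector $w_k=(x_k,p_k)$ depends only on $\lambda_0,\dots,\lambda_{k-1}$, and (2.1) gives

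$$y_k=x_k+\tau_kq_kp_k,\qquad x_{k+1}=(1-\lambda_k)y_k,\qquad p_{k+1}=q_k^3p_k-\Big(\tau_k-\frac{\lambda_k}{T_{k+1}}\Big)y_k. \tag{2.2}$$

The map $w_k\mapsto w_{k+1}$ has determinant $(1-\lambda_k)q_k^3$. Its matrix is $M(\lambda_k)+o(1)$, where

$$M(\lambda)=\begin{pmatrix}1-\lambda&(1-\lambda)\sqrt{a\lambda}\\-\sqrt{a\lambda}&1-a\lambda\end{pmatrix}.$$

The first column of $M(\bar\lambda)$ has squared norm $1+\bar\lambda(a+\bar\lambda-2)>1$. Write its norm as $1+3\eta$.

Let $\tau=\sqrt{a\underline\lambda}$. The matrix $M(\underline\lambda)$ differs by $O(\tau^2)$ from a rotation through the angle $\tau$. For every unit vector $w$ there is therefore $j\in\{1,\dots,\lceil\pi/\tau\rceil\}$ such that $M(\underline\lambda)^jw$ is within $O(\tau)$ of $\pm(1,0)$. If $\underline\lambda$ is small, then $\|M(\bar\lambda)M(\underline\lambda)^jw\|\ge1+2\eta$.

Take short steps up to a large index $k_0$, so that $w_{k_0}\ne0$. From then on, we can repeatedly choose a block of $j$ short steps and one long step that multiplies $\|w_k\|$ by at least $1+\eta$. At the start of a block, (2.2) bounds $\|w_k\|$ by a constant times $|x_k|+|x_{k+1}|$. Hence $(x_k)$ is unbounded. □

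**2.2. Constant stepsizes.** From now on $\lambda_k\equiv\lambda$, the number $t_0\ge1$ is fixed, $1\le a\le2$, and

$$b:=2-a,\qquad h:=\lambda L .$$

Then $t_{k+1}^2-t_{k+1}=t_k^2$ and $1/2\le t_{k+1}-t_k\le1$. Replacing $(f,g)$ by $(\lambda f,\lambda g)$, we assume that $\lambda=1$ and that $\nabla f$ is $h$-Lipschitz. The proximal step becomes

$$u_k=\nabla f(y_k),\qquad s_k:=r_k-u_k\in\partial_{\delta_k}g(x_{k+1}),\qquad\delta_k:=\varepsilon_k^2/2. \tag{2.3}$$

DEFINITION 2.2. *The threshold $h_*(a)$ is the supremum of all $h>0$ such that the exact scheme satisfies $F(x_k)\to F_*$ for every problem (P) with $L=h$ and every starting point. It is $0$ if there is no such $h$.*

*The pair $(a,h)$ is* unstable in dimension $n$ *if there are finite convex functions $f,g$ on $\mathbb R^n$, with $\nabla f$ $h$-Lipschitz, a starting point, and constants $c>0$, $\sigma>1$, such that*

$$F(0)=0,\qquad F\ge c\|\cdot\|^2,\qquad F(x_k)\ge c\,\sigma^k\quad(k\ge1)$$

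*along the exact run.*

If $(a,h)$ is unstable, then so is $(a,h')$ for every $h'\ge h$, and $h_*(a)\le h$.

## 3. Cycles of the limit recursion.

As $k\to\infty$, the last line of (1.1) tends to

$$y_{k+1}=(1+a)x_{k+1}-x_k-(a-1)y_k. \tag{3.1}$$

We first look for periodic solutions of (3.1), and choose $f$ and $g$ afterwards.

**3.1. General framework.** In the next definition, $u_k$ is a candidate for $\nabla f(y_k)$.

DEFINITION 3.1. *Let $E$ be a Euclidean space and $Q$ an orthogonal map of $E$ with $Q^N=I$, where $N\ge2$. A* pattern *of period $N$ is a sequence $(x_k,y_k,u_k)=(Q^kx,Q^ky,Q^ku)$, $k\in\mathbb Z$, satisfying (3.1). With $z_k=y_k-u_k/h$ and $s_k=y_k-u_k-x_{k+1}$, its* profiles *are*

$$\Phi(m)=\langle u_k,z_k-z_{k-m}\rangle,\qquad\Gamma(m)=\langle s_k,x_{k+1}-x_{k+1-m}\rangle,\qquad m\in\mathbb Z .$$

*The pattern is a* strict cycle *if $\Phi(m)>0$ and $\Gamma(m)>0$ for all $m\notin N\mathbb Z$.*

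The profiles do not depend on $k$, and they add under orthogonal sums of patterns. The next theorem passes from (3.1) to the actual algorithm, with its variable coefficients and its initialization $x_0=y_0$.

THEOREM 3.2. *If there is a strict cycle in $E$, then $(a,h)$ is unstable in some dimension at most $\dim E+1$.*

*Proof.* *Step 1: an expanding orbit.* Project the cycle onto the orthogonal complement of the fixed space of $Q$. This preserves (3.1) and the profiles, and all sequences now have mean zero. Averaging the profiles over a period gives $\langle u_0,z_0\rangle>0$ and $\langle s_0,x_1\rangle>0$.

For $\sigma\ge1$ let $T=\sigma Q$ and

$$x^\sigma=\big((1+a)T-I\big)^{-1}\big(T+(a-1)I\big)y .$$

By (3.1), $x^\sigma=x$ when $\sigma=1$. By continuity we can fix $\sigma>1$ so that both pairs

$$(p,w)=(y-u/h,\ u)\qquad\text{and}\qquad(p,w)=(Tx^\sigma,\ y-u-Tx^\sigma)$$

satisfy

$$\langle w,p\rangle>0,\qquad\langle w,Q^mp\rangle\le\langle w,p\rangle\quad\text{for all }m\in\mathbb Z. \tag{3.2}$$

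We now redefine the sequences for $k\ge0$. Put $y_k=T^ky$, $u_k=T^ku$ and $x_0=y_0$, and determine $x_{k+1}$ from the last line of (1.1):

$$x_{k+1}=\frac{y_{k+1}+\beta_kx_k+\gamma_ky_k}{1+\beta_k+\gamma_k},\qquad\beta_k=\frac{t_k-1}{t_{k+1}},\quad\gamma_k=\frac{(a-1)t_k}{t_{k+1}} .$$

Define $z_k$ and $s_k$ by the formulas of Definition 3.1. The vectors $T^{-k}x_k$ are generated by affine maps with Lipschitz constant at most $1/2$. These maps converge to one whose fixed point is $x^\sigma$, so $T^{-k}x_k\to x^\sigma$.

Let $(p_k,w_k)$ denote either $(z_k,u_k)$ or $(x_{k+1},s_k)$. In both cases $T^{-k}p_k\to p$ and $T^{-k}w_k\to w$, with $(p,w)$ as in (3.2). Set $c_k=\frac12\langle w_k,p_k\rangle$. As $\max\{i,j\}\to\infty$,

$$c_i+c_j-\langle w_j,p_i\rangle\ge\tfrac12\langle w,p\rangle(\sigma^i-\sigma^j)^2-o\big(\sigma^{2\max\{i,j\}}\big).$$

Consider the inequalities

$$c_i>0,\qquad c_i+c_j\ge\langle w_j,p_i\rangle. \tag{3.3}$$

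The second is an equality when $i=j$. Thus there is $k_0$ such that, for both families, these inequalities can fail only when all the indices involved are at most $k_0$.

*Step 2: repairing the first iterates.* Consider the exact scalar run for $f(\xi)=g(\xi)=\mu\xi^2/2$, with $0<\mu<h$, started at $M>0$. Denote it by $(\tilde x_k,\tilde y_k)$. For small $\mu$, independently of $M$, its terms up to index $k_0+1$ are positive. Since $\tilde x_{k+1}=\frac{1-\mu}{1+\mu}\tilde y_k$, induction gives $\tilde x_{k+1}<\tilde y_k\le\tilde x_k$ for $k\le k_0$.

Append this run as an extra coordinate, with $\tilde u_k=\mu\tilde y_k$. In that coordinate each family satisfies $\tilde w_k=\mu'\tilde p_k$ for a constant $\mu'>0$. The coordinate therefore adds $\mu'\tilde p_i^2/2$ to $c_i$, and it adds $\mu'(\tilde p_i-\tilde p_j)^2/2$ to $c_i+c_j-\langle w_j,p_i\rangle$. These terms are nonnegative. For distinct $i,j\le k_0$ they are positive and proportional to $M^2$.

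For large $M$, the enlarged sequences thus satisfy (3.3) for all $i,j$. Moreover, for some $\epsilon>0$,

$$c_k\ge\epsilon\big(\sigma^{2k}+\|p_k\|^2+\|w_k\|^2\big)\qquad(k\ge0). \tag{3.4}$$

*Step 3: the functions.* For each family define

$$\psi(\xi)=\max\Big\{\epsilon\|\xi\|^2,\ \sup_j\big(\langle w_j,\xi\rangle-c_j\big)\Big\}.$$

This function is convex, it is finite by (3.4), and $\psi(0)=0$. By (3.3) and (3.4), the maximum at $p_i$ is attained by the term $j=i$. Hence $\psi(p_i)=c_i$ and $w_i\in\partial\psi(p_i)$.

Let $g$ be the function associated with $(x_{k+1},s_k)$. With $\psi$ associated with $(z_k,u_k)$, let

$$f(\xi)=\min_z\Big\{\psi(z)+\frac h2\|\xi-z\|^2\Big\}.$$

Then $f$ is convex, $f\ge0=f(0)$, and $\nabla f$ is $h$-Lipschitz. Since $h(y_k-z_k)=u_k\in\partial\psi(z_k)$, we have $\nabla f(y_k)=u_k$. So (2.3) holds with $\delta_k=0$, and our sequences are the exact run from $x_0$. Finally, $F\ge\epsilon\|\cdot\|^2$ and $F(x_{k+1})\ge g(x_{k+1})\ge\epsilon\sigma^{2k}$. □

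**3.2. Construction of a strict cycle.** A slow planar rotation adds approximately a quadratic polynomial to each profile. We use it to remove the negative values of a given pattern.

PROPOSITION 3.3. *Suppose that a pattern in $E$ and numbers $\kappa_f,\kappa_g\ge0$ satisfy, for all $m\in\mathbb Z$,*

$$\Phi(m)\ge m\Phi(1)-\kappa_f\,m(m-1),\qquad\Gamma(m)\ge m\Gamma(1)-\kappa_g\,m(m-1), \tag{3.5}$$

*and that*

$$a\big(\Phi(1)+\Gamma(1)\big)>b\,(\kappa_f+\kappa_g). \tag{3.6}$$

*Then there is a strict cycle in $E\oplus\mathbb R^2$.*

*Proof.* Let $N$ be a large multiple of the period and $\theta=2\pi/N$. Identify $\mathbb R^2$ with $\mathbb C$ and put

$$Y=\frac{1+a-e^{-i\theta}}{2-2\cos\theta}.$$

As $N\to\infty$, we have $\theta^2\operatorname{Re}Y\to a$ and $\theta\operatorname{Im}Y\to1$. For any real $R,\mu,\eta$, the sequences

$$y_k=RYe^{ik\theta},\qquad x_{k+1}=R(Y-1)e^{ik\theta},\qquad u_k=R(\mu+i\theta\eta)e^{ik\theta}$$

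satisfy (3.1). Their profiles have the form

$$(1-\cos m\theta)\operatorname{Re}C-\sin(m\theta)\operatorname{Im}C, \tag{3.7}$$

where $C=R^2(\mu-i\theta\eta)Y-|u_0|^2/h$ for the first profile and $C=R^2(1-\mu+i\theta\eta)(Y-1)$ for the second. For fixed $m$ they converge, respectively, to

$$R^2\Big(\frac{a\mu}2m^2-(\mu-a\eta)m\Big),\qquad R^2\Big(\frac{a(1-\mu)}2m^2-(1-\mu+a\eta)m\Big). \tag{3.8}$$

Let $4\epsilon>0$ be the difference between the two sides of (3.6), and set

$$R^2=\kappa_f+\kappa_g+\Phi(1)+\Gamma(1)=\frac2a(\kappa_f+\kappa_g+2\epsilon).$$

Choose $\mu,\eta$ so that the first polynomial in (3.8) is $(\kappa_f+\epsilon)m^2-(\kappa_f+\Phi(1))m$. The two polynomials sum to $R^2(am^2/2-m)$, so the second is $(\kappa_g+\epsilon)m^2-(\kappa_g+\Gamma(1))m$.

Take the orthogonal sum of the given pattern and the rotation. By (3.5), each of its profiles converges, for fixed $m$, to a number at least $\epsilon m^2$.

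For $|m|\le N/2$ we have $1-\cos m\theta\ge2m^2\theta^2/\pi^2$ and $|\sin m\theta|\le|m|\theta$. For large $N$, (3.7) is therefore at least $c_1m^2-c_2|m|$, with $c_1,c_2>0$ independent of $N$. Since $\Phi$ and $\Gamma$ are bounded, the total profiles are positive for $m_0\le|m|\le N/2$, with $m_0$ independent of $N$. For large $N$ they are also positive at the finitely many $m$ with $0<|m|<m_0$. □

## 4. Derivation of the counterexamples.

We apply Proposition 3.3 to two patterns. The first alternates between two points. Define

$$H(a)=\begin{cases}\dfrac4{2+a}&\text{if }1\le a\le\sqrt5-1,\\[2mm]\dfrac{16(2-a)(a-1)}{a^4}&\text{if }\sqrt5-1<a\le2.\end{cases}$$

The identity $a^4-4(4-a^2)(a-1)=(a^2+2a-4)^2$ shows that $H(a)<4/(2+a)$ in the second case.

THEOREM 4.1. *If $1\le a\le2$ and $h>H(a)$, then $(a,h)$ is unstable in some dimension at most $4$. In particular, $(2,h)$ is unstable for every $h>0$.*

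*Proof.* Take $E=\mathbb R$, $Q=-1$, $x=b$, $y=2+a$ and $u=h\xi$, with $\xi$ to be chosen. Equation (3.1) holds. Both profiles vanish at even $m$. At odd $m$ they equal

$$\Phi(m)=A:=2h\xi(2+a-\xi),\qquad\Gamma(m)=-B,\quad B:=2b(4-h\xi).$$

If $a\le\sqrt5-1$, choose $4/h<\xi<2+a$. The pattern is then a strict cycle, and Theorem 3.2 applies.

If $a>\sqrt5-1$, choose $\xi=a^2/(2(a-1))$. Since $a^2+2a-4>0$, we have $\xi<2+a$ and $H(a)\xi=8b/a^2<4$. It suffices to treat $h$ close to $H(a)$, so we may assume $A>0$ and $B\ge0$. Conditions (3.5) hold with $\kappa_f=A$ and $\kappa_g=B$, because they read

$$\Phi(m)+Am(m-2)\ge0,\qquad\Gamma(m)+Bm^2\ge0 .$$

Condition (3.6) is equivalent to $(a-1)A>B$, and

$$\tfrac12\big((a-1)A-B\big)=h\xi\big(a^2-(a-1)\xi\big)-4b=\frac{ha^4}{4(a-1)}-4b>0 .$$

Proposition 3.3 and Theorem 3.2 complete the proof. □

COROLLARY 4.2. *For $1\le a\le2$,*

$$2-a\le h_*(a)\le H(a)\le\frac{27}{16}(2-a),\qquad a\,h_*(a)\le\frac8{3\sqrt3}<1.54 .$$

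*Proof.* The first inequality follows from [14, Theorem 4.4], and the second from Theorem 4.1. On $[1,\sqrt5-1]$ we have $H(a)/(2-a)<1.62$ and $aH(a)<1.53$. On the remaining interval, $16(a-1)/a^4$ is largest at $a=4/3$, and $aH(a)$ is largest at $a=3-\sqrt3$. These give the stated constants. □

The product $a\lambda L$ equals $1$ for FISTA with $\lambda=1/L$, and $2$ for the optimized gradient method. No constant choice with $1\le a\le2$ that converges on all problems (P) can reach the latter value.

REMARK 1. *These examples cannot be found among regularized least-squares problems with $\lambda L<1$. If $f$ is quadratic, the forward-backward step is then the proximal step of $F$ in the metric $I-\lambda\nabla^2f$. The exact scheme thus reduces to the case $f=0$, where the stepsize is unrestricted.*

In the alternating pattern, $\kappa_f$ and $\kappa_g$ are comparable when $h$ is close to $H(a)$. The next pattern visits the vertices of a simplex and makes $\kappa_g$ of smaller order.

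THEOREM 4.3. *If $0<b\le1/10$ and $h=b+\frac12b^2+\frac32b^3$, then $(2-b,h)$ is unstable in some finite dimension.*

*Proof.* Let $e_k$, with $k$ taken modulo $n\ge3$, be the canonical basis of $\mathbb R^n$, and let $Qe_k=e_{k+1}$. The sequences

$$x_k=e_k+(a-1)e_{k-1},\qquad y_k=(1+a)e_k-e_{k-1},\qquad u_k=h(e_k-e_{k-1})$$

satisfy (3.1), and

$$z_k=ae_k,\qquad s_k=(2-h)e_k-(1-h)e_{k-1}-e_{k+1}.$$

Thus $\Phi(m)$ equals $0$ for $m\equiv0$, $2ah$ for $m\equiv1$, and $ah$ otherwise. The first condition in (3.5) holds with $\kappa_f=3ah/2$: it is an equality for $m=1,2$, and its right side is nonpositive for all other $m$.

Next, put

$$c:=\langle s_k,x_{k+1}\rangle=1-2b-h(1-b),\qquad B:=-\Gamma(1)=3b+h(1-2b).$$

Since $h(1-b)\le b$, we have $c\ge0.7$ and $0<B\le4b$. If $m\not\equiv0,1$, the vector $x_{k+1-m}$ has nonnegative entries and is orthogonal to $e_k$. Hence $\Gamma(m)\ge c$ for such $m$, and $\Gamma(m)\ge-B$ for all $m$.

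Take $\kappa_g=B^2/(4c)$ and $n\ge1+B/\kappa_g$. We must check that $\Gamma(m)+mB+\kappa_gm(m-1)\ge0$. This is clear for $m\ge0$. For $m=-j$ with $1\le j\le n-2$, the expression is at least $c-jB+\kappa_gj^2\ge0$. For $j\ge n-1$ it is at least $(j+1)(\kappa_gj-B)\ge0$.

Finally, $\Phi(1)+\Gamma(1)=3(h-b)$, so (3.6) becomes

$$3(h-b)-\frac32bh>\frac{bB^2}{4ac}.$$

The left side is $\frac{15}4b^3-\frac94b^4>3.5\,b^3$. The right side is at most $4b^3/(1.9\cdot0.7)<3.1\,b^3$. Apply Proposition 3.3 and Theorem 3.2. □

## 5. Convergence beyond the known bound.

We now show that the coefficient $1/2$ in Theorem 4.3 cannot be lowered. Throughout this section, the proximal points may be inexact as in (2.3), $x_*$ is a minimizer, $\omega:=h/2$, and

$$0<h\le\frac19,\qquad0\le h-b\le\frac{h^2}2(1-3h). \tag{5.1}$$

**5.1. A refined energy estimate.** By [8, Theorem 2.1.5],

$$I(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle-\frac1{2h}\|\nabla f(x)-\nabla f(y)\|^2\ge0 .$$

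For $k\ge1$ define

$$\begin{aligned}
\rho_k&=r_{k-1}+(u_k-u_{k-1})/h,& D_k&=I(y_{k-1},y_k)+\omega\|\rho_k\|^2,\\
U_k&=f(y_k)-\langle u_k,v_k\rangle+g(x_k)-F_*,\quad& V_k&=t_{k-1}^2U_k+\tfrac1{2a}\|\nu_k-x_*\|^2 .
\end{aligned}$$

The descent lemma gives

$$U_k\ge F(x_k)-F_*-\omega\|v_k\|^2. \tag{5.2}$$

The next lemma is the standard estimate of [1, 14], with the nonnegative term $D_{k+1}$ retained.

LEMMA 5.1. *For $k\ge1$,*

$$V_{k+1}-V_k\le t_k^2\Big(\frac{h-b}2\|r_k\|^2-D_{k+1}+\delta_k\Big).$$

*Proof.* Expanding $D_{k+1}$ with $y_k-y_{k+1}=r_k-v_{k+1}$, we find

$$U_{k+1}+D_{k+1}+F_*=f(y_k)-\langle u_k,r_k\rangle+\omega\|r_k\|^2+g(x_{k+1}).$$

By (2.3), for every $x$ this is at most

$$f(y_k)+\langle u_k,x-y_k\rangle+g(x)+\langle r_k,y_k-x\rangle-(1-\omega)\|r_k\|^2+\delta_k .$$

The first three terms sum to $U_k+F_*$ at $x=x_k$, and to at most $F_*$ at $x=x_*$. Combining these two choices with weights $t_{k-1}^2=t_k^2-t_k$ and $t_k$ gives

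$$t_k^2(U_{k+1}+D_{k+1})\le t_{k-1}^2U_k+t_k\langle r_k,\nu_k-x_*\rangle-(1-\omega)t_k^2\|r_k\|^2+t_k^2\delta_k .$$

By (2.1), the increment of $\frac1{2a}\|\nu_k-x_*\|^2$ is $-t_k\langle r_k,\nu_k-x_*\rangle+\frac a2t_k^2\|r_k\|^2$. Adding it proves the claim. □

**5.2. A lower bound on the retained term.** We will show that $D_{k+1}$ is, on average, at least about $\omega^2\|r_k\|^2$. For $f$, we compare iterates two steps apart. For $g$, we average past affine minorants.

Let $\ell_1$ be any continuous affine minorant of $g$, and set

$$\ell_{k+1}=(1-\omega)\ell_k+\omega\big(g(x_{k+1})+\langle s_k,\cdot-x_{k+1}\rangle-\delta_k\big).$$

By (2.3), every $\ell_k$ is a minorant of $g$. Define

$$B_k=g(x_k)-\ell_k(x_k)\ge0,\qquad\xi_k=u_k+\nabla\ell_k,\qquad d_k=v_{k+1}-v_k+ar_k .$$

We have $u_{k+1}-u_k=h(\rho_{k+1}-r_k)$ and $s_k-\nabla\ell_k=r_k-\xi_k$. Therefore

$$\xi_{k+1}=\xi_k+(u_{k+1}-u_k)+\omega(r_k-\xi_k)=(1-\omega)\xi_k+\omega(2\rho_{k+1}-r_k). \tag{5.3}$$

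LEMMA 5.2. *Let $W_k=\omega B_k+D_k-\langle\xi_k,v_k\rangle$ and*

$$J_k=a\langle\xi_{k+1},r_k\rangle+\omega\langle\xi_k+2\rho_k,r_k\rangle-\omega\|r_k\|^2 .$$

*Then, for $k\ge1$,*

$$W_{k+1}-W_k\le2D_{k+1}-\omega^2B_{k+1}+J_k-\langle\xi_{k+1},d_k\rangle+h\delta_k .$$

*Proof.* Direct expansion gives

$$0\le I(y_{k-1},y_{k+1})=I(y_{k-1},y_k)+I(y_k,y_{k+1})+\langle u_{k+1}-u_k,v_k-\rho_k\rangle .$$

Since $-h\langle\rho_{k+1},\rho_k\rangle\le\omega\|\rho_k\|^2+\omega\|\rho_{k+1}\|^2$, it follows that

$$0\le D_k+D_{k+1}+\langle u_{k+1}-u_k,v_k\rangle+2\omega\langle\rho_k,r_k\rangle. \tag{5.4}$$

On the other hand, $B_{k+1}=(1-\omega)\big(g(x_{k+1})-\ell_k(x_{k+1})\big)+\omega\delta_k$, and (2.3) gives $g(x_{k+1})\le g(x_k)+\langle s_k,v_k-r_k\rangle+\delta_k$. Hence

$$(1+\omega)B_{k+1}\le\frac{B_{k+1}}{1-\omega}\le B_k+\langle r_k-\xi_k,v_k-r_k\rangle+2\delta_k. \tag{5.5}$$

Add $\omega$ times (5.5) to (5.4). By (5.3), the terms containing $v_k$ sum to

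$$\langle\xi_{k+1}-\xi_k,v_k\rangle=\langle\xi_{k+1},v_{k+1}\rangle-\langle\xi_k,v_k\rangle+\langle\xi_{k+1},ar_k-d_k\rangle .$$

Adding $D_{k+1}-D_k$ to both sides and rearranging gives the result. □

LEMMA 5.3. *Let $\eta=\omega/(1-\omega)$ and $\zeta_k=\rho_k-\xi_k$. There is a constant $\Lambda\ge2$ such that $S_k=\frac\Lambda{2\eta}\|\xi_k\|^2+\frac23\|\zeta_k\|^2$ satisfies*

$$J_k+S_{k+1}-S_k\le(2+3.4\,\omega)\|\rho_{k+1}\|^2-\omega(2-5.3\,\omega)\|r_k\|^2 .$$

*Proof.* Set $\alpha=a/(1-h)$ and $\Lambda=\alpha(1-\omega)+3\omega$. From (5.1),

$$\omega\le\tfrac1{18},\qquad2+2\omega\le\alpha\le2+2.4\,\omega,\qquad\tfrac23(1+\alpha)\le\alpha\le\Lambda\le2+3.4\,\omega. \tag{5.6}$$

We drop the index $k$ and mark the index $k+1$ with a prime. Let $w=\xi'+2\zeta'$. Then $\langle\xi',w\rangle=\|\rho'\|^2-\|\zeta'\|^2$, and (5.3) reads $\xi=\xi'-\eta(w-r)$. Consequently

$$\begin{aligned}
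P&:=\|\rho'\|^2-\|\zeta'\|^2-\frac{\|\xi'\|^2-\|\xi\|^2}{2\eta}\\
&=\langle\xi',r\rangle+\frac\eta2\|w-r\|^2\ \ge\ \langle\xi'-\eta w,r\rangle+\frac\eta2\|r\|^2 .
\end{aligned}$$

The vector $\xi'-\eta w$ equals both $\xi-\eta r$ and $(1-\eta)\xi'-2\eta\zeta'$. Using each expression in turn, together with $a/(1-\eta)=\alpha(1-\omega)$, we obtain

$$\langle\xi,r\rangle\le P+\frac\eta2\|r\|^2,\qquad a\langle\xi',r\rangle\le\alpha(1-\omega)P+2\alpha\omega\langle\zeta',r\rangle-\frac{\alpha\omega}2\|r\|^2 .$$

Since $J=a\langle\xi',r\rangle+3\omega\langle\xi,r\rangle+2\omega\langle\zeta,r\rangle-\omega\|r\|^2$, this yields

$$J\le\Lambda P+2\omega\langle\alpha\zeta'+\zeta,r\rangle-\omega\Big(1+\frac\alpha2-\frac{3\eta}2\Big)\|r\|^2 .$$

Apply $2\omega\langle\zeta,r\rangle\le\frac23\|\zeta\|^2+\frac32\omega^2\|r\|^2$ to $\zeta$ and to $\zeta'$. As $\Lambda-\frac23\alpha\ge\frac23$, we get

$$J+S'-S\le\Lambda\|\rho'\|^2-\omega\Big(1+\frac\alpha2-\frac{3\eta}2-\frac32\omega(1+\alpha)\Big)\|r\|^2 .$$

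By (5.6), the last bracket is at least $2+\omega-1.6\,\omega-4.7\,\omega$. □

**5.3. The convergence rate and the threshold.** It remains to combine these estimates with the growing weights $t_k^2$.

THEOREM 5.4. *Assume H1)–H3), and let the constant parameters $b=2-a$ and $h=\lambda L$ satisfy (5.1). Then every run of (1.1) satisfies*

$$F(x_k)-F_*=O\Big(\frac1{k^2}\Big(1+\sum_{j<k}(j+1)^2\varepsilon_j^2\Big)\Big).$$

*In particular, the rates (1.3) hold when $\varepsilon_k=O(1/k^q)$.*

*Proof.* Let $\beta=\frac\omega2(1-3\omega)$. Lemmas 5.2 and 5.3, with $\omega\|\rho_{k+1}\|^2\le D_{k+1}$, bound the increment of $\beta(W_k+S_k)$ by

$$c_1D_{k+1}-c_2\|r_k\|^2-\beta\omega^2B_{k+1}+\|\xi_{k+1}\|\,\|d_k\|+\delta_k,$$

where

$$c_1=(1-3\omega)(1+2.7\,\omega)<1,\qquad c_2=\omega^2(1-3\omega)(1-2.65\,\omega)>\omega^2(1-6\omega)\ge\frac{h-b}2 .$$

By (5.3) and the convexity of the squared norm,

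$$\|\xi_{k+1}\|^2-\|\xi_k\|^2\le\eta\big(\|2\rho_{k+1}-r_k\|^2-\|\xi_{k+1}\|^2\big).$$

Set

$$C_k=\beta(W_k+S_k)+\epsilon'\|\xi_k\|^2,\qquad Z_k=D_{k+1}+B_{k+1}+\|\xi_{k+1}\|^2+\|r_k\|^2 .$$

The bounds on $c_1$ and $c_2$ are strict. Hence, for a sufficiently small $\epsilon'>0$, there is $\epsilon>0$ such that

$$C_{k+1}-C_k\le D_{k+1}-\frac{h-b}2\|r_k\|^2-\epsilon Z_k+\|\xi_{k+1}\|\,\|d_k\|+\delta_k. \tag{5.7}$$

Below, the constants $M_i$ do not depend on $k$. By (2.1),

$$t_k\|d_k\|\le2\|v_k\|+3\|r_k\|,\qquad\|v_{k+1}\|\le\|v_k\|+2\|r_k\| .$$

Also, $\|\xi_k\|^2/\eta-\langle\xi_k,v_k\rangle\ge-\eta\|v_k\|^2/4$. The definition of $C_k$ therefore gives

$$C_k\ge-\omega^2\|v_k\|^2,\qquad C_{k+1}\le M_1\big(Z_k+\sqrt{Z_k}\,\|v_k\|\big). \tag{5.8}$$

Let $\mathcal L_k=V_k+t_{k-1}^2C_k$. The increment of its second term is $t_{k-1}^2(C_{k+1}-C_k)+t_kC_{k+1}$. Lemma 5.1, (5.7) and (5.8) imply

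$$\mathcal L_{k+1}-\mathcal L_k\le-\epsilon t_{k-1}^2Z_k+M_2t_k\big(Z_k+\sqrt{Z_k}\,\|v_k\|\big)+t_k^2\varepsilon_k^2 .$$

For $k\ge k_0$, say, we have $\epsilon t_{k-1}^2-M_2t_k\ge\epsilon t_k^2/2$. Maximizing over $\sqrt{Z_k}$ then gives

$$\mathcal L_{k+1}-\mathcal L_k\le M_3\|v_k\|^2+t_k^2\varepsilon_k^2. \tag{5.9}$$

Put $R_k=\max_{j\le k}\|\nu_j-x_*\|$. We have $x_0=\nu_0$, and

$$x_{k+1}=\Big(1-\frac1{t_k}\Big)x_k+\frac1{t_k}\Big(\frac{a-1}a\,\nu_k+\frac1a\,\nu_{k+1}\Big)$$

is a convex combination. Hence $\|x_k-x_*\|\le R_k$ and $t_k\|v_k\|\le2R_k$. Since $4(\omega+\omega^2)<0.235$, inequalities (5.2) and (5.8) give

$$\mathcal L_k\ge t_{k-1}^2\big(F(x_k)-F_*\big)+\tfrac14\|\nu_k-x_*\|^2-0.235\,R_k^2 .$$

Increase $k_0$ so that $4M_3\sum_{k\ge k_0}t_k^{-2}\le0.005$, and write $\Sigma_k=\sum_{j<k}t_j^2\varepsilon_j^2$. Summing (5.9), we obtain for $k\ge k_0$

$$t_{k-1}^2\big(F(x_k)-F_*\big)+\tfrac14\|\nu_k-x_*\|^2\le0.24\,R_k^2+M_4+\Sigma_k, \tag{5.10}$$

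where we may take $M_4\ge R_{k_0}^2$. The right side is nondecreasing in $k$, so it also bounds $R_k^2/4$. Thus $R_k^2\le100(M_4+\Sigma_k)$. Substituting this in (5.10) and using $t_k\asymp k$ completes the proof. □

We can now prove (1.4).

THEOREM 5.5. *For $0\le b\le1/10$,*

$$b+\frac{b^2}2-\frac32b^3\ \le\ h_*(2-b)\ \le\ b+\frac{b^2}2+\frac32b^3 .$$

*Proof.* The case $b=0$ is contained in Theorem 4.1. For $b>0$, the upper bound is Theorem 4.3. For the lower bound, the function $\varphi(s)=s^2(1-3s)/2$ is increasing on $[0,1/9]$. Hence $h=b+\varphi(b)$ satisfies $h\le0.1035<1/9$ and $0\le h-b\le\varphi(h)$. This is (5.1), so Theorem 5.4 applies. □

## REFERENCES

[1] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[2] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

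[3] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., 2 (1992), pp. 649–664.

[4] U. Jang, S. Das Gupta, and E. K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704, 2023.

[5] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Program., 159 (2016), pp. 81–107.

[6] ———, *On the convergence analysis of the optimized gradient method*, J. Optim. Theory Appl., 172 (2017), pp. 187–205.

[7] L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., 26 (2016), pp. 57–95.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[9] S. Pokutta and B. Stellato, *The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization*, arXiv:2610.15125, 2026.

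[10] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., 17 (1966), pp. 497–510.

[11] S. Salzo, *The iterates of FISTA converge even under inexact computations and stochastic gradients*, arXiv:2511.12665, 2025.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim., 27 (2017), pp. 1283–1313.

[13] ———, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[14] S. Villa, S. Salzo, L. Baldassarre, and A. Verri, *Accelerated and inexact forward-backward algorithms*, SIAM J. Optim., 23 (2013), pp. 1607–1633.
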